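# Semi-supervised Inference for Means: The Exact Order of the Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-supervised least squares estimator of a population mean, with $n$ labeled observations, $p$ covariates and no model for the regression function. Zhang, Brown and Cai proved that it is asymptotically normal when $p=o(\sqrt n)$, and gave a Berry–Esseen bound of order $n^{-1/4}$ for fixed $p$. Under fourth moment conditions, and for all $p$ up to a constant fraction of $n$, we show that it is normal around an explicit deterministic center with error $O(n^{-1/2}+p/n)$. For each covariate distribution satisfying these conditions and each unlabeled sample size, we then find the exact order of the worst error around the true mean. This gives a necessary and sufficient condition for validity of the usual confidence interval. For log-concave covariates the condition is simply $p=o(n)$. The cross-fitted estimator has error $O(n^{-1/2}+p/n)$ around the true mean, and in the ideal setting no estimator can improve the term $p/n$.

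**Keywords:** Berry–Esseen bound, confidence interval, estimation of mean, misspecification, semi-supervised inference, Stein's method.

## 1. Introduction

In many studies covariates are cheap to record and responses are not. The data then consist of $n$ independent labeled pairs $(Y_i,X_i)$ from a law $P$ on $\mathbb R\times\mathbb R^p$, and $m$ further independent vectors from the marginal $P_X$, which we call the design. The target is $\theta=EY$. The case $m=\infty$, in which $P_X$ is known, is called ideal.

Zhang, Brown and Cai (2019), hereafter ZBC, proposed the estimator
$$
\hat\theta=\bar Y-\hat\beta_{(2)}^\top(\bar X-\hat\mu). \tag{1}
$$
Here $\bar Y$, $\bar X$ and the least squares slope $\hat\beta_{(2)}$ come from the labeled sample. The vector $\hat\mu$ is the average of all $n+m$ covariate vectors, or $EX$ in the ideal case. Their Theorem 1 bounds the error of the normal approximation by $Cn^{-1/4}$ in the ideal case, for fixed $p$ and finite fourth moments. Their Theorems 2 and 4 give asymptotic normality for $p=o(\sqrt n)$. We use the theorem numbers of the arXiv version.

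This paper determines the true order of that error. We attach to the design an explicit weight function $w$. With $\lambda=m/(n+m)$, we prove that the largest Kolmogorov error over all responses has order exactly
$$
\min\Big\{1,\ \frac1{\sqrt n}+\frac{\lambda p}{n}+\lambda\sqrt n\,\|w-1\|_{4/3}\Big\}. \tag{2}
$$
The upper and lower bounds hold for each design separately. They need no independence among the covariates and contain no logarithmic factors. They show that $p=o(\sqrt n)$ is necessary for some designs, while for many others the unmodified estimator and its interval are valid throughout $p=o(n)$.

Misspecified least squares can have a bias of order $p/n$ (Mammen, 1993; Lin et al., 2024), so most later work changes the estimator. Zhang and Bradic (2022) obtain asymptotic normality by cross-fitting any consistent slope. Kim et al. (2024, Proposition 5) prove the rate $(p/n)^{1/3}$ for cross-fitted least squares, under weaker moment conditions than ours. Lei and Ding (2021) and Lu, Yang and Wang (2023) study corrected estimators in randomized experiments, the latter with $p$ proportional to $n$.

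In the ideal case $\theta$ is a linear contrast of the population regression coefficients. For such contrasts Kuchibhotla, Rinaldo and Wasserman (2020) obtain the rate $(p/n)^{1/3}+p/\sqrt n$ for least squares, up to logarithms. Chang and Kuchibhotla (2026) obtain $n^{-1/2}+(p/n)^{1/3}$ by higher-order debiasing, for sub-Gaussian covariates.

The closest work is that of Chang, Kuchibhotla and Rinaldo (2023). Their bias-corrected estimator has error $n^{-1/2}+p^{3/2}/n$ relative to an adjusted normal law, up to logarithms and given twelve moments of the covariates. They also observe that the leading bias term is a covariance with the squared norm of the standardized covariates. From this they show that independent covariates need no correction up to about $p=n^{2/3}$. Their results cover all contrasts, whereas ours concern the mean. Our center accounts for the bias to all orders in $p/n$, which is what allows $p=o(n)$ and matching lower bounds.

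Section 2 gives the results for (1). Section 3 treats cross-fitting and optimality, and Section 4 applies the results to particular designs. The main results are proved in Section 5 and two technical lemmas in Section 6.

## 2. The Least Squares Procedure

### 2.1 Model and Conditions

Let $X$ have mean $\mu$ and nonsingular covariance $\Sigma$. Put
$$
Z=\Sigma^{-1/2}(X-\mu),\qquad W=(1,Z^\top)^\top,\qquad d=p+1,\qquad e=(1,0,\dots,0)^\top .
$$
Write $Y=\theta+\zeta+\delta$, where $\zeta=\beta_{(2)}^\top(X-\mu)$ and $E(W\delta)=0$. We do not assume $E(\delta\mid X)=0$. Let $\tau^2=E\delta^2$, $N=n+m$ and $\lambda=m/N$, where $1\le m\le\infty$ and $\lambda=1$ if $m=\infty$. The asymptotic variance in ZBC and its estimator are
$$
\nu^2=\lambda\tau^2+(1-\lambda)\operatorname{Var}Y,\qquad 
\hat\nu^2=\lambda\,\mathrm{MSE}+(1-\lambda)\hat\sigma_Y^2 .
$$
Here MSE is the residual sum of squares divided by $n-d$, and $\hat\sigma_Y^2$ is the unbiased sample variance. Their confidence interval is
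$$
\hat\theta\pm z_{1-\alpha/2}\,\hat\nu/\sqrt n. \tag{3}
$$

Fix $M\ge4$. We use two conditions.

- **(A1)** $E(u^\top Z)^4\le M$ for every unit vector $u$.
- **(A2)** $\tau>0$ and $E\delta^4\le M\tau^4$.

Any fixed nondegenerate $P$ with finite fourth moments satisfies both for some $M$. Let $\mathcal P(P_X)$ be the set of laws with design $P_X$ that satisfy (A2).

The constants $c_0,c,C>0$, and those implicit in $\asymp$, depend only on $M$. We take $c_0$ sufficiently small, so that $1\le p\le c_0n$ also forces $n$ to be large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. Set
$$
d_K(T)=\sup_x|P(T\le x)-\Phi(x)|,\qquad \varepsilon=\frac1{\sqrt n}+\frac{\lambda p}{n}.
$$
A statistic that is undefined, for example because a Gram matrix is singular, is set to $+\infty$, and the interval is then empty. Under (A1) and $p\le c_0n$, singularity has exponentially small probability.

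### 2.2 The Center and the Distribution of the Estimator

**Proposition 1 (Weight function).** *Assume (A1) and $p\le c_0n$. The equation*
$$
\Omega=E\,\frac{WW^\top}{1+W^\top\Omega^{-1}W/n} \tag{4}
$$
*has exactly one solution with $I/2\preceq\Omega\preceq I$. The weight*
$$
w=\frac{e^\top\Omega^{-1}W}{1+W^\top\Omega^{-1}W/n}
$$
*satisfies $E\{(w-1)W\}=0$ and $\|w-1\|_2\le C\sigma/n$, where $\sigma^2=\operatorname{Var}\|Z\|^2$.*

Equation (4) is a scatter equation of the kind studied by Maronna (1976). Equations of this form are known to describe the expected inverse of a random Gram matrix (Niu et al., 2025). See also Niu et al. (2026) on the bias of subsampled least squares. Define
$$
\theta_*=\theta+\lambda E(w\delta),\qquad B=\sqrt n\,(\theta_*-\theta)/\nu .
$$
In the ideal case $\theta_*=E(wY)$. This is the fitted value at $\mu$ of a population regression that downweights points of high leverage.

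**Theorem 1 (Berry–Esseen bound).** *Assume (A1), (A2) and $p\le c_0n$. For every $m$,*
$$
d_K\Big(\frac{\sqrt n(\hat\theta-\theta_*)}{\nu}\Big)+d_K\Big(\frac{\sqrt n(\hat\theta-\theta_*)}{\hat\nu}\Big)\le C\Big(\frac1{\sqrt n}+\frac{\lambda p}{n}\Big).
$$
*Along any sequence of such laws with $p=o(n)$, we have $\hat\nu/\nu\to1$ in probability, and $\sqrt n(\hat\theta-\theta)/\nu\Rightarrow N(0,1)$ if and only if $B\to0$.*

### 2.3 The Exact Order of the Error

For a given design, let
$$
\mathcal D=\sup_{P\in\mathcal P(P_X)}d_K\big(\sqrt n(\hat\theta-\theta)/\nu\big).
$$

**Theorem 2 (Matching bounds for each design).** *For every design satisfying (A1), every $p\le c_0n$ and every $m$,*
$$
\mathcal D\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\lambda p}{n}+\lambda\sqrt n\,\|w-1\|_{4/3}\Big\}.
$$
*In particular, $\mathcal D\le C(n^{-1/2}+\lambda p/n+\lambda\sigma/\sqrt n)$.*

The next statement assumes nothing about the growth of $p$.

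**Corollary 1 (Necessary and sufficient condition).** *Let $n\to\infty$ along designs satisfying (A1), with $\liminf\lambda>0$. Fix $\alpha\in(0,1)$. The following are equivalent.*

1. *$\mathcal D\to0$.*
2. *The coverage of (3) tends to $1-\alpha$ uniformly over $\mathcal P(P_X)$.*
3. *$p/n\to0$ and $\sqrt n\,\|w-1\|_{4/3}\to0$.*

**Remark 1.** Since $\sigma\le\sqrt M\,p$, Theorem 2 always gives $\mathcal D\le Cp/\sqrt n$. For fixed $P$ this replaces the rate $n^{-1/4}$ of ZBC by the classical rate $n^{-1/2}$, under the same hypotheses. The condition $p=o(\sqrt n)$ is replaced by $p=o(n)$ and $\sigma=o(\sqrt n)$, or more exactly by condition 3 above.

### 2.4 Fewer Than Four Moments

For their limit theorems with growing $p$, ZBC assume only that, for some $\kappa>0$ and all unit $u$,
$$
E|\delta|^{2+2\kappa}\le M\tau^{2+2\kappa},\qquad E|u^\top Z|^{2+\kappa}\le M,\qquad E(\|Z\|^2\delta^2)\le Mp\tau^2. \tag{5}
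$$
We do not obtain the range $p=o(n)$ under (5) alone, but their range can still be exceeded.

**Proposition 2 (Weak moments).** *There is $a=a(\kappa)>0$ such that, under (5) and $p\le n^{1/2+a}$, we have $\hat\nu/\nu\to1$ in probability and*
$$
\frac{\sqrt n(\hat\theta-\theta)}{\nu}+\frac{\lambda E(\delta\|Z\|^2)}{\nu\sqrt n}\Rightarrow N(0,1).
$$

The second term is $O(p/\sqrt n)$, so this contains Theorems 2 and 4 of ZBC.

## 3. Further Improvement: Cross-fitting and Optimality

The last term of (2) can be removed by cross-fitting. Let $n$ be even and let $m$ be even or infinite. Split the data into two halves, each with $n/2$ labeled and $m/2$ unlabeled observations. Let $\bar X_h$ and $\hat\mu_h$ be computed from half $h$, and $\hat\beta_{(2),-h}$ from the other half. The two-fold estimator of Zhang and Bradic (2022), with least squares slopes, is
$$
\hat\theta_{\rm CF}=\bar Y-\frac12\sum_{h=1}^2\hat\beta_{(2),-h}^\top(\bar X_h-\hat\mu_h).
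$$

**Theorem 3 (Cross-fitting and a lower bound).** *Assume (A1) and $p\le c_0n$.*

*(a) Under (A2), $d_K(\sqrt n(\hat\theta_{\rm CF}-\theta)/\nu)\le C\varepsilon$. The same holds with $\hat\nu$ in place of $\nu$.*

*(b) If $m=\infty$, every estimator $\tilde\theta$ satisfies*
$$
\sup_{P\in\mathcal P(P_X)}d_K\big(\sqrt n(\tilde\theta-\theta)/\tau\big)\ge cp/n .
$$

**Remark 2.** Under fourth moments, part (a) improves the rate $(p/n)^{1/3}$ to $n^{-1/2}+p/n$. In the ideal case with $p\ge\sqrt n$, part (b) shows that no estimator approaches the limit $N(0,\tau^2)$ faster.

## 4. Applications to Particular Designs

**Corollary 2 (Examples).** *Assume (A1) and $p\le c_0n$. If $X$ is log-concave, or is an invertible affine image of a vector with independent coordinates, then*
$$
\mathcal D\le C\big(n^{-1/2}+\lambda\sqrt{p/n}\big).
$$
*The following orders are exact. In the table, $s$ is a fair sign, $\xi=(1+s/2)^{1/2}$, and $Z'$ is an independent vector of independent fair signs.*

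| Design | Order of $\mathcal D$ |
|---|---|
| $Z$ has constant norm | $n^{-1/2}+\lambda p/n$ |
| $Z$ is Gaussian | $n^{-1/2}+\lambda\sqrt{p/n}$ |
| $Z=\xi Z'$ | $\min\{1,\ n^{-1/2}+\lambda p/\sqrt n\}$ |
| $Z=(s,\xi Z')$ | $n^{-1/2}+\lambda p/n$ |

**Remark 3.** Suppose $\liminf\lambda>0$. Log-concave designs satisfy (A1) with an absolute constant. For all of them, (3) is therefore uniformly valid if and only if $p=o(n)$. The third row shows that $p=o(\sqrt n)$ can be necessary even for bounded covariates. The fourth row shows that adding one covariate to that design restores the range $p=o(n)$, although $\sigma$ still has order $p$. Thus $\sigma$ cannot replace $n\|w-1\|_{4/3}$ in the lower bound.

## 5. Proofs of the Main Results

The estimators are invariant under affine changes of $X$ and equivariant under rescaling of $Y$. We therefore take $X=Z$ and $\tau=1$, so that $\nu\ge1$. Condition (A1) gives, for any vector $u$ and random variable $\phi$,
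$$
\|u^\top W\|_4\le C\|u\|,\qquad E\|W\|^4\le Cd^2,\qquad \|E(WW^\top\phi)\|\le C\|\phi\|_2 . \tag{6}
$$

### 5.1 Two Lemmas

Let $O_j$ denote the $j$th observation, labeled or not, and let $O_j'$ be an independent copy. For a function $F$ of the observations, let $F^j$ be its value when $O_j$ is replaced by $O_j'$. Put $\nabla_jF=F-F^j$, and let $E_j$ denote integration over $(O_j,O_j')$. Given centered variables $\ell_j=\ell_j(O_j)$, define
$$
\Lambda(F)=\sum_jE(\nabla_jF)^2+\sum_{j\ne k}E(\nabla_j\nabla_kF)^2,\qquad 
\Gamma(F)=\sum_jE|E_j(\ell_jF)|.
$$
Both $\Lambda^{1/2}$ and $\Gamma$ are seminorms.

**Lemma 1.** *Let $T=\sum_j\ell_j+\Delta$ and $\eta$ be square-integrable functions of finitely many independent observations, with $\sum_jE\ell_j^2=1$ and $|\eta|\le1$. Suppose that, for some $t>0$,*
$$
\sum_jE\ell_j^4+\sum_jE(\nabla_j\eta)^2\le t^2,\qquad |E\Delta|+|E\eta|+\Lambda(\Delta)+\Gamma(\Delta)\le t .
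$$
*Then $d_K((1+\eta)T)\le Ct$ for an absolute constant $C$.*

The concentration inequality of Chen and Shao (2007) would give $\Lambda^{1/2}$ here. We need $\Lambda$ itself to reach $p/n$.

Now put $\varepsilon_0=n^{-1/2}+d/n$ and
$$
S=\sum_{i\le n}W_iW_i^\top,\quad v=\sum_{i\le n}W_i\delta_i,\quad \hat b=S^{-1}v,\quad b=(S+I)^{-1}v,
$$
$$
R=\sqrt n\,(e^\top b-\bar\delta),\qquad Q=\min_\gamma\Big\{\sum_{i\le n}(\delta_i-W_i^\top\gamma)^2+\|\gamma\|^2\Big\}.
$$
The small ridge term is only a device to ensure that moments exist.

**Lemma 2.** *Assume (A1), (A2), $p\le c_0n$ and $\|\ell_j\|_4\le Cn^{-1/2}$ for all $j$.*

*(a) $\Lambda(R)+\Gamma(R)\le C\varepsilon_0$.*

*(b) Let $U=\sum_kt_k(W_k-e)$ be a sum over observations not used in $b$, with deterministic coefficients satisfying $\sum|t_k|\le\lambda$ and $\sum t_k^2\le\lambda/n$. Then $R'=\sqrt n\,U^\top b$ has mean zero, and $\Lambda(R')+\Gamma(R')\le C\varepsilon$.*

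*(c) $|EQ-n|\le Cd$ and $E(\nabla_jQ)^2\le C$.*

*(d) $|ER-\sqrt n\,E(w\delta)|\le C\varepsilon_0$.*

We also use Oliveira (2016, Theorem 1.1). If $EWW^\top=I$ and $E(u^\top W)^4\le h^2$ for all unit $u$, then with probability at least $1-2e^{-t}$,
$$
k^{-1}\sum_{i\le k}W_iW_i^\top\succeq\big(1-Ch\sqrt{(d+t)/k}\big)I .
$$
Let $S_J$ be $S$ with the terms indexed by $J$ removed. Under (A1) and $p\le c_0n$ it follows that
$$
P(S_J\not\succeq nI/2)\le2e^{-cn}\qquad(|J|\le3). \tag{7}
$$

### 5.2 Upper Bounds

**Proof of Proposition 1.** Let $F(\Omega)$ be the right side of (4). For $\Omega,\Omega'$ between $I/2$ and $I$, (6) gives
$$
0\preceq I-F(\Omega)\preceq C(d/n)I,\qquad \|F(\Omega)-F(\Omega')\|\le C(d/n)\|\Omega-\Omega'\|.
$$
So $F$ is a contraction of this set into itself and has a unique fixed point there. Equation (4) gives $E(wW)=e=EW$.

Put $q_*=W^\top\Omega^{-1}W/n$, $\omega=1-d/n$ and $\phi=(1+q_*)^{-1}-\omega$. Then $\Omega-\omega I=E(WW^\top\phi)$, so $\|\Omega^{-1}-\omega^{-1}I\|\le C\|\phi\|_2$. Since $\omega=\{1+d/(n\omega)\}^{-1}$,
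$$
\|\phi\|_2\le\|q_*-d/(n\omega)\|_2\le 2\sigma/n+C(d/n)\|\phi\|_2 .
$$
Hence $\|\phi\|_2\le C\sigma/n$. The claim follows from
$$
w-1=\frac{e^\top(\Omega^{-1}-\omega^{-1}I)W}{1+q_*}+\frac{\phi}{\omega}.\qquad\square
$$

**Proof of Theorem 1.** Let $U=N^{-1}\sum_{k>n}(W_k-e)$ and $\bar\zeta_N=N^{-1}\sum_{k\le N}\zeta_k$, both taken as zero when $m=\infty$. The normal equations give $n^{-1}\sum_{i\le n}W_i^\top\hat b=\bar\delta$, and therefore
$$
\hat\theta-\theta=\bar\zeta_N+\bar\delta+\lambda(e^\top\hat b-\bar\delta)+U^\top\hat b . \tag{8}
$$
Set
$$
\ell_j=\frac{\sqrt n}{\nu}\Big(\frac{\zeta_j}{N}+\frac{\delta_j}{n}1_{\{j\le n\}}\Big),\qquad \Delta=\frac{\lambda R+R'}{\nu}-B,\qquad T=\sum_j\ell_j+\Delta .
$$
Since $\zeta$ and $\delta$ are uncorrelated, $\sum E\ell_j^2=1$ and $\|\ell_j\|_4\le C\|\ell_j\|_2\le Cn^{-1/2}$. Thus $\sum E\ell_j^4\le C/n$. Lemma 2 gives $|E\Delta|+\Lambda(\Delta)+\Gamma(\Delta)\le C\varepsilon$.

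Next let
$$
V=\frac{\lambda Q/(n-d)+(1-\lambda)\hat\sigma_Y^2}{\nu^2},\qquad \eta=\max(V,1/4)^{-1/2}-1 .
$$
Writing $\hat\sigma_Y^2$ as the average of $(Y_i-Y_k)^2/2$ over pairs gives $\|\nabla_j\hat\sigma_Y^2\|_2\le C\operatorname{Var}(Y)/n$. With Lemma 2(c), this yields $\sum E(\nabla_jV)^2\le C/n$ and $|EV-1|\le C\lambda d/n$. By the Efron–Stein inequality, $E|V-1|\le C\varepsilon$. As $\eta$ is a Lipschitz function of $V$ vanishing at $1$, Lemma 1 gives
$$
d_K(T)+d_K((1+\eta)T)\le C\varepsilon .
$$

It remains to remove the ridge term. By (7) and Markov's inequality, outside an event of probability $C\varepsilon$ we have
$$
S\succeq nI/2,\qquad \sum_{i\le n}\delta_i^2\le2n,\qquad \|U\|\le1,\qquad V\ge1/2,\qquad |T|\le n^{1/4}.
$$
Then $\|b\|\le\|\hat b\|\le2$ and $\|\hat b-b\|=\|S^{-1}b\|\le4/n$. Also $Q$ differs from the residual sum of squares by at most $\|\hat b\|^2$, so $|\hat\nu^2/\nu^2-V|\le C/n$. The two statistics in the theorem thus differ from $T$ and $(1+\eta)T$ by at most $Cn^{-1/2}$. This proves the bound, and the asymptotic statements follow. $\square$

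**Proof of Theorem 3(a).** Let $\hat b_{-h}$ be $\hat b$ computed from the half other than $h$. Then
$$
\hat\theta_{\rm CF}-\theta=\bar\zeta_N+\bar\delta+U_1^\top\hat b_{-1}+U_2^\top\hat b_{-2}.
$$
Here $U_h=\sum t_k(W_k-e)$ is a sum over half $h$, with
$$
t_k=-\lambda/n\quad(k\le n),\qquad t_k=1/N\quad(k>n). \tag{9}
$$
Over each half, $\sum|t_k|\le\lambda$ and $\sum t_k^2=\lambda/(2n)$. Lemma 2(b), with training size $n/2$, applies to the ridge version of each remainder. The preceding proof now applies with the same $\ell_j$ and $\eta$, and with $E\Delta=0$. In its last step we also apply (7) to each half. $\square$

### 5.3 Lower Bounds

Let $D=\hat\mu-\bar X=\sum_kt_kZ_k$, with $t_k$ as in (9). Let $\hat\Sigma$ be the labeled sample covariance with divisor $n$. Put $\Psi=D^\top\hat\Sigma^{-1}D$, with $\Psi=\infty$ if $\hat\Sigma$ is singular. When $\Psi<\infty$,
$$
\hat\theta=\sum_{i\le n}\pi_iY_i,\qquad \pi_i=\frac{1+D^\top\hat\Sigma^{-1}(Z_i-\bar Z)}{n},\qquad \sum\pi_i=1,\qquad n\sum\pi_i^2=1+\Psi .
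$$
We claim that under (A1), for all $p$,
$$
\chi:=E\min(1,\Psi)\ge c\lambda\min(1,p/n). \tag{10}
$$
This is trivial for $p\ge n$. Otherwise let $r=E\|D\|^2=\lambda p/n\le1$. Independence and (A1) give
$$
E\|D\|^4\le Cr^2,\qquad E(D^\top\hat\Sigma D)\le E(Z_1^\top D)^2\le r+Mr^2 .
$$
By the Paley–Zygmund and Markov inequalities, with probability at least $c$ both $\|D\|^2\ge r/2$ and $D^\top\hat\Sigma D\le Cr$. Cauchy–Schwarz then gives $\Psi\ge cr$, which proves (10).

**Proof of Theorem 2.** Hölder's inequality gives $|B|\le M^{1/4}\lambda\sqrt n\|w-1\|_{4/3}$. The upper bounds follow from Theorem 1 and Proposition 1. For the lower bound we use three responses. Write $\hat T=\sqrt n(\hat\theta-\theta)/\nu$.

*The term $\lambda p/n$.* Let $Y\sim N(0,1)$ be independent of $X$. Given the covariates, $\hat T\sim N(0,1+\Psi)$. For each fixed $z>0$,
$$
P(|\hat T|\le z)=E\big\{2\Phi\big(z/\sqrt{1+\Psi}\big)-1\big\}\le2\Phi(z)-1-c_z\chi . \tag{11}
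$$
Hence $\mathcal D\ge c\chi$.

*The term $n^{-1/2}$.* Let $Y$ be a standardized Bernoulli$(1/3)$ variable independent of $X$. Put $L=\sqrt n\,\bar Y$ and $f(x)=x\exp(-x^2/2)$, with $f(\infty)=0$. Given covariates with $\Psi<\infty$, the difference $\hat T-L$ has second moment $\Psi$. The product $f'(L)(\hat T-L)$ has conditional mean zero, because the $Y_i$ are exchangeable and $\sum(\pi_i-1/n)=0$. Taylor's formula and boundedness of $f$ give $|Ef(\hat T)-Ef(L)|\le C\chi$.

For standard normal $g$ we have $Ef(g)=0$, and Lindeberg's replacement argument gives
$$
Ef(L)=\frac{EY^3}{6\sqrt n}\,Ef'''(g)+O(1/n),\qquad Ef'''(g)=-\frac3{4\sqrt2}.
$$
Also $|Ef(\hat T)|\le d_K(\hat T)\int|f'|$. Thus $\mathcal D\ge cn^{-1/2}-C\chi$. Together with $\mathcal D\ge c\chi$ and (10), this gives $\mathcal D\ge c\varepsilon$.

*The bias term.* By duality choose $\psi=\psi(X)$ with $\|\psi\|_4=1$ and $E\{\psi(w-1)\}=\|w-1\|_{4/3}$. Put $\psi^\perp=\psi-W^\top E(W\psi)$. Then $\|\psi^\perp\|_4\le C$ by (6), and $E(w\psi^\perp)=\|w-1\|_{4/3}$ by Proposition 1.

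Let $Y=s+c\psi^\perp$, where $s$ is an independent fair sign and $c\|\psi^\perp\|_4\le0.3$. For this response, which we leave unnormalized, $\delta=Y$, $1\le\nu=\tau\le1.3$ and $E\delta^4\le1.3^4<4$. Hence (A2) holds, and
$$
\sup_{P\in\mathcal P(P_X)}|B|\asymp\lambda\sqrt n\,\|w-1\|_{4/3}. \tag{12}
$$
Theorem 1 gives $d_K(\hat T)\ge c\min(1,|B|)-C\varepsilon$. Combining this with (12) and $\mathcal D\ge c\varepsilon$ finishes the proof. $\square$

**Proof of Theorem 3(b).** Let $Y=W^\top\gamma+g$ with independent $g\sim N(0,1)$, and give $\gamma$ the prior $N(0,t^{-1}I)$. The posterior of $\theta=e^\top\gamma$ is normal with variance $e^\top(S+tI)^{-1}e$. An interval of fixed length has the largest posterior probability when it is centered at the posterior mean.

When $S$ is nonsingular, $ne^\top S^{-1}e=1+\Psi$. Letting $t\downarrow0$ and using (7) and (11), we get
$$
\inf_\gamma P_\gamma(\sqrt n|\tilde\theta-\theta|\le1)\le2\Phi(1)-1-c\chi+2e^{-cn}.
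$$
Now apply (10). $\square$

### 5.4 The Corollaries and Proposition 2

**Proof of Corollary 1.** Let $z=z_{1-\alpha/2}$. If $p=o(n)$, Theorem 1 shows that the coverage is $\Phi(z-B)-\Phi(-z-B)+o(1)$, uniformly in $P$. The equivalence then follows from (12) and Theorem 2. It remains to show that statements 1 and 2 each force $p=o(n)$. For statement 1 this follows from (10) and (11).

For statement 2, take the independent Gaussian response. Given covariates for which the interval is defined, MSE has mean one and is independent of $\hat T$, whose density is at most one. Replacing $\hat\sigma_Y^2$ by its limit $1$ therefore changes the coverage by $o(1)$. Since $x\mapsto\Phi(a\sqrt x)$ is concave for $a\ge0$, Jensen's inequality and (11) bound the coverage by $1-\alpha-c_z\chi+o(1)$. Again (10) applies. $\square$

**Proof of Corollary 2.** For independent coordinates, $\sigma^2\le Mp$. For isotropic log-concave $Z$, the inequality $\operatorname{Var}\|Z\|^2\le Cp$ is the thin-shell theorem of Klartag and Lehec (2025, Theorem 1.1). Theorem 2 now gives the first claim, the first row, and the upper bounds in the next two rows.

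In those two rows the design is invariant under signed permutations. By uniqueness, $\Omega=\operatorname{diag}(\omega_1,\omega_2I)$ with $\omega_1,\omega_2\in[1/2,1]$. So $w$ is a decreasing function of $\|Z\|^2$, with slope at most $-c/n$ on $[0,n]$. For an independent copy $\tilde Z$,
$$
\|w-1\|_{4/3}\ge\tfrac12E|w(Z)-w(\tilde Z)|\ge\frac cn\,E\big|\min(\|Z\|^2,n)-\min(\|\tilde Z\|^2,n)\big|.
$$
This is at least $c\sqrt p/n$ in the second row and $cp/n$ in the third.

In the last row, symmetry in $Z'$ shows in the same way that $w$ depends only on $s$. Then $w-1$ is a linear function of $(1,s)$ that is orthogonal to $W$, so $w=1$. $\square$

**Proof of Proposition 2.** Constants may here depend on $\kappa$. Let $\gamma=d/n$, $K=\gamma^{-1/4}$ and $A=S/n$. Let $\Xi\in[0,1]$ be the least number with $A\succeq(1-\Xi)I$. Symmetrization and contraction, applied to $\min\{(x^\top W)^2,K^2\}$ over unit vectors $x$, give
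$$
E\Xi\le C(K\sqrt\gamma+K^{-\kappa})\le C\gamma^c .
$$

Put $u=\sum_{i\le n}(W_i-e)$. Let $u'$ be the centered sum of the vectors $(W_i-e)1\{\|Z_i\|^2\le Kp\}$. By (5),
$$
E\|u-u'\|^2\le CnpK^{-\kappa/2},\qquad E\|u'\|^4\le C(np)^2,\qquad E\{u'^\top(A-I)u'\}\le CKp^2 .
$$
In the last expectation only terms with three equal indices survive. The matrix $A-I+3\Xi I$ is always positive semidefinite. When $\Xi\le1/2$ it dominates $(A^{-1}-I)^2$, and $\|A^{-1}-I\|\le1$. Since $E(\Xi\|u'\|^2)\le Cnp(E\Xi)^{1/2}$, it follows that
$$
\|(A^{-1}-I)u\|=O_P(\sqrt{np}\,\gamma^c).
$$

Next, $\|v\|=O_P(\sqrt{np})$ and $u^\top v=\sum_{i,j}Z_i^\top Z_j\delta_j$. The off-diagonal part has second moment at most $Cn^2p$. By Hölder's inequality, $\|Z\|^2\delta/p$ is bounded in $L^r$, where $1/r=1/2+1/(2+\kappa)<1$. The von Bahr–Esseen inequality shows that the diagonal part is $nE(\delta\|Z\|^2)+O_P(pn^{1/r})$. Therefore
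$$
\sqrt n(e^\top\hat b-\bar\delta)=-\frac{u^\top A^{-1}v}{n^{3/2}}
=-\frac{E(\delta\|Z\|^2)}{\sqrt n}+O_P\Big(\sqrt\gamma+\frac p{\sqrt n}\big(\gamma^c+n^{1/r-1}\big)\Big).
$$
The error tends to zero when $p\le n^{1/2+a}$ and $a$ is small.

In (8), $\sqrt n\,U^\top\hat b$ has conditional second moment at most $\|\hat b\|^2=O_P(\gamma)$, and the linear part satisfies Lyapunov's condition. Finally, the residual sum of squares is $\sum\delta_i^2-O_P(p)$. Uniform integrability then gives $\hat\nu/\nu\to1$. $\square$

## 6. Proofs of the Technical Lemmas

### 6.1 Proof of Lemma 1

Step 2 below is known. It combines the resampling approach of Chatterjee (2008) and Lachièze-Rey and Peccati (2017) with the monotonicity argument of Shao and Zhang (2019, 2025). We include it for completeness. We may assume $t\le1$.

**Step 1: the factor $1+\eta$.** Put $x_j=\nabla_j\ell_j$. These variables are independent and symmetric, so
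$$
E\Big|\sum x_j^2-2\Big|+E\Big|\sum x_j|x_j|\Big|\le Ct . \tag{13}
$$
Efron–Stein gives $ET^2\le C$ and $E\eta^2\le Ct^2$. Let $\bar T$ be $T$ clipped at $\pm t^{-1/2}$, and put $\Theta=\bar T\eta$. Then $P(\bar T\ne T)\le Ct$ and $|E\Theta|\le Ct$. It suffices to treat $F=T+\Theta-E(T+\Theta)$.

We claim that
$$
\sum E(\nabla_j\Theta)^2+\sum E|x_j\nabla_j\Theta|\le Ct . \tag{14}
$$
Write $\nabla_j\Theta=\bar T\nabla_j\eta+\eta^j\nabla_j\bar T$. For the first piece, $\sum E\{\bar T^2(\nabla_j\eta)^2\}\le t$. Also, by (13),
$$
\sum E|x_j\bar T\nabla_j\eta|\le t\Big\{E\Big(\bar T^2\sum x_j^2\Big)\Big\}^{1/2}\le Ct .
$$
For the second piece, interchange $O_j$ and $O_j'$, which turns $\eta^j$ into $\eta$. Its contribution is then at most $CE[|\eta|\sum\{x_j^2+(\nabla_j\Delta)^2\}]\le Ct$. This proves (14).

**Step 2: Stein's method.** Let $P_j$ denote conditional expectation given $O_1,\dots,O_j,O_j'$. Put $A_j=\nabla_jF$ and $\bar A_j=P_jA_j$. The martingale decomposition of $F$ gives, for bounded $f$,
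$$
E\{Ff(F)\}=\tfrac12\sum E\{\bar A_j\nabla_jf(F)\}.
$$
Let $f$ be the bounded solution of $f'(x)=xf(x)+1\{x\le z\}-\Phi(z)$. Then $|f'|\le1$, and $xf(x)$ is increasing and bounded by one in absolute value (Chen, Goldstein and Shao, 2011, Lemma 2.3).

The function $g(x)=xf(x)-1\{x\le z\}$ is increasing, with $|g|\le2$ and $|f'(x)-f'(y)|\le|g(x)-g(y)|$. Hence
$$
|\nabla_jf(F)-A_jf'(F)|\le A_j\nabla_jg(F).
$$
Interchanging $O_j$ and $O_j'$ gives $E\{|\bar A_j|A_j\nabla_jg(F)\}=2E\{|\bar A_j|A_jg(F)\}$. Therefore
$$
d_K(F)\le E\Big|1-\tfrac12\sum A_j\bar A_j\Big|+2E\Big|\sum A_j|\bar A_j|\Big|. \tag{15}
$$

**Step 3: the cross terms.** For real $x,y,y'$,
$$
(x+y)(x+y')=x^2+x(y+y')+yy',
$$
$$
(x+y)|x+y'|=x|x|+|x|(y+y')+O(y^2+y'^2).
$$
Apply these with $x=x_j$, $y=\nabla_j\Delta+\nabla_j\Theta$ and $y'=P_jy$. By (13), (14), (15) and Jensen's inequality, it remains to prove
$$
E\Big|\sum s_jz_j\Big|\le Ct,\qquad z_j=\nabla_j\Delta+P_j\nabla_j\Delta,
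$$
both for $s_j=x_j$ and for $s_j=|x_j|$.

By antisymmetry, $E_j(|x_j|z_j)=0$. Also $E_j(x_j\nabla_j\Delta)=2E_j(\ell_j\Delta)$. Thus $\sum E|E_j(s_jz_j)|\le4\Gamma(\Delta)$ in both cases.

Split $(I-E_j)(s_jz_j)$ according to whether $x_j^2>t$. The parts with $x_j^2>t$ have total $L^1$ norm at most
$$
2t^{-1/2}\Big(\sum Ex_j^4\Big)^{1/2}\Big(\sum Ez_j^2\Big)^{1/2}\le Ct .
$$
The remaining parts are $\xi_j=(I-E_j)(s_jz_j1\{x_j^2\le t\})$. Since $E_j\xi_j=0$, for $j\ne k$ we have
$$
E(\xi_j\xi_k)=E\{(I-E_k)\xi_j\cdot(I-E_j)\xi_k\}.
$$
The operator $E_k$ commutes with $E_j$, with $P_j$, and with multiplication by functions of $x_j$. Hence
$$
E\Big(\sum\xi_j\Big)^2\le t\sum_j\|z_j\|_2^2+t\sum_{j\ne k}\|(I-E_k)z_j\|_2^2\le Ct\Lambda(\Delta)\le Ct^2.\qquad\square
$$

### 6.2 Proof of Lemma 2

A subscript $J$, with $|J|\le2$, means that the observations in $J$ are omitted. Put $G_J=(S_J+I)^{-1}$ and $K_J=1+n\|G_J\|$. For a fixed unit vector $u$, put
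$$
a_J(u)=u-nG_Ju=G_J(S_J+I-nI)u,\qquad a_J=a_J(e).
$$

**Moment bounds.** For $0\le k\le8$,
$$
E\{K_J^k(1+\|b_J\|^4)\}\le C,\qquad E\{K_J^k(\|a_J(u)\|^2+\|b_J\|^2)\}\le Cd/n, \tag{16}
$$
$$
E|u^\top a_J|+E|u^\top b_J|\le C\varepsilon_0 . \tag{17}
$$
To see this, note that always $\|a_J(u)\|\le K_J\le n+1$ and $\|b_J\|^2\le\|G_J\|\sum_{i\notin J}\delta_i^2$. The event $\{S_J\not\succeq nI/2\}$ is contained in the corresponding event for $J\cup\{i\}$, which is independent of $\delta_i$. By (7), its contribution to (16) is exponentially small. Off this event $K_J\le3$, and (16) follows from
$$
E\|v_J\|^2+E\|(S_J+I-nI)u\|^2\le Cnd .
$$
For (17), apply Cauchy–Schwarz to the identities
$$
nu^\top b_J=\{u-a_J(u)\}^\top v_J,\qquad nu^\top a_J=\{u-a_J(u)\}^\top(S_J+I-nI)e .
$$
The terms with $u$ contribute $O(\sqrt n)$, and those with $a_J(u)$ contribute $O(d)$.

**Differences of $b$.** We next show that, for distinct $j,k\le n$ and unit $u$,
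$$
E(u^\top\nabla_jb)^2\le C/n^2,\qquad E(u^\top\nabla_j\nabla_kb)^2\le Cd/n^4 . \tag{18}
$$
It is enough to bound $b-b_j$ and $b-b_j-b_k+b_{jk}$. With $q=W_j^\top G_jW_j$ and $r=\delta_j-W_j^\top b_j$, the rank-one update formulas are
$$
b-b_j=\frac{G_jW_j\,r}{1+q},\qquad Q-Q_j=\frac{r^2}{1+q}. \tag{19}
$$
The first bound in (18) follows from (6) and (16).

For the second, let $G=G_{jk}$. For $i\in\{j,k\}$ put $q_i=W_i^\top GW_i$, $r_i=\delta_i-W_i^\top b_{jk}$ and $\alpha_i=nu^\top GW_i$. Let $g=W_j^\top GW_k$ and $\rho=(1+q_j)(1+q_k)-g^2$, so that $\rho\ge1$. Woodbury's formula gives
$$
nu^\top(b-b_j-b_k+b_{jk})=\frac{g^2}{\rho}\Big(\frac{\alpha_jr_j}{1+q_j}+\frac{\alpha_kr_k}{1+q_k}\Big)-\frac g\rho(\alpha_jr_k+\alpha_kr_j).
$$
Since $E_kg^4\le C\|GW_j\|^4\le C\|G\|^2q_j^2$,
$$
E\frac{g^4\alpha_j^2r_j^2}{(1+q_j)^2}\le CE(\|G\|^2\alpha_j^2r_j^2)\le C/n^2 .
$$
Integrating first over $O_j$ also gives
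$$
E(g^2\alpha_j^2r_k^2)\le CE(K_{jk}^2\|GW_k\|^2r_k^2)\le Cd/n^2 .
$$
The other two terms are symmetric, which proves (18).

**Part (a).** Put $h=q/(1+q)$, $\alpha=a_j^\top W_j$ and $\beta=b_j^\top W_j$. Since $ne^\top G_jW_j=1-\alpha$, (19) shows that $R$ is a function not involving $O_j$ plus $n^{-1/2}H$, where
$$
H=(1-h)(1-\alpha)(\delta_j-\beta)-\delta_j=-h\delta_j-(1-h)(\alpha\delta_j+\beta-\alpha\beta).
$$
We have $E_jh^4\le E_jh^2\le E_jq^2\le C(K_jd/n)^2$. Hölder's inequality gives
$$
E_jH^2\le C\big(K_jd/n+\|a_j\|^2+K_j^2\|b_j\|^2\big).
$$
Together with (16) and (18), this proves $\Lambda(R)\le Cd/n$.

Let $\psi=\sqrt n\,\ell_j$, and write $H=-\alpha\delta_j-\beta+H'$, where
$$
H'=-h\delta_j+h(\alpha\delta_j+\beta)+(1-h)\alpha\beta .
$$
Apply Hölder's inequality, using the conditional $L^2$ norm of $h$ in the first term and its conditional $L^4$ norm in the second. This gives
$$
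E_j|\psi H'|\le C\big(K_jd/n+\|a_j\|^2+\|b_j\|^2\big).
$$
Moreover,
$$
E_j\{\psi(\alpha\delta_j+\beta)\}=E(\psi\delta_jW_j)^\top a_j+E(\psi W_j)^\top b_j,
$$
and the two deterministic vectors have bounded norm. By (16) and (17), $E|E_j(\ell_jR)|\le C\varepsilon_0/n$. Summing over $j\le n$ proves (a), since the other indices contribute zero.

**Part (b).** Let $s=\sum t_k^2$. The vector $U$ is centered and independent of $b$, with $EUU^\top\preceq sI$. So $ER'=0$. We bound four kinds of terms in $\Lambda(R')$, using (16) and (18).

- First differences in the training sample contribute at most $Cds$.
- Second differences in the training sample contribute at most $Cd^2s/n$.
- First differences outside it contribute at most $2nsE\|b\|^2\le Cds$.
- Mixed second differences contribute at most $Cds$.

All other differences vanish, so $\Lambda(R')\le C\lambda d/n$.

For $j$ in the training sample, (19) gives
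$$
E_j(\ell_jR')=\sqrt n\,U^\top G_jE_j\{W_j\ell_jr/(1+q)\}.
$$
By Bessel's inequality the last conditional expectation has norm at most $Cn^{-1/2}(1+\|b_j\|)$. These indices thus contribute at most $C\sqrt s$ to $\Gamma(R')$. For any other index $k$,
$$
E_k(\ell_kR')=\sqrt n\,t_kE(\ell_kW_k)^\top b,
$$
whose $L^1$ norm is at most $C|t_k|\varepsilon_0$ by (17). Hence $\Gamma(R')\le C(\sqrt s+\lambda\varepsilon_0)\le C\varepsilon$.

**Part (c).** We have $Q=\sum\delta_i^2-v^\top b$ and $E|v^\top b|\le Cd$. By (19) and (16), $E(Q-Q_j)^2\le Er^4\le C$.

**Part (d).** Put
$$
\bar G=nEG_1,\quad q=W_1^\top G_1W_1,\quad q_*=W_1^\top\Omega^{-1}W_1/n,\quad \phi=\frac1{1+q}-\frac1{1+q_*},
$$
so that $|\phi|\le|q-q_*|$. For fixed $x$, the rank-one formula and Efron–Stein give
$$
\operatorname{Var}(x^\top G_1x)\le\sum_{k=2}^nE(x^\top G_{1k}W_k)^4\le C\|x\|^4/n^3 .
$$
Taking $x=W_1$, which is independent of $G_1$, yields
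$$
\|q-q_*\|_2\le Cdn^{-3/2}+C(d/n)\|\bar G-\Omega^{-1}\|. \tag{20}
$$

On the other hand, $G_\emptyset W_1=G_1W_1/(1+q)$. Taking expectations in $I=G_\emptyset(S+I)$ and using (4), we obtain
$$
I=EG_\emptyset+\bar G\,\Omega+E(nG_1W_1W_1^\top\phi).
$$
By (6) and (16), the last matrix has norm at most $C\|\phi\|_2$. Therefore
$$
\|\bar G-\Omega^{-1}\|\le C/n+C\|q-q_*\|_2 . \tag{21}
$$
For small $c_0$, (20) and (21) together imply
$$
\|\phi\|_2+\|\bar G-\Omega^{-1}\|\le C\varepsilon_0/\sqrt n .
$$
Finally,
$$
E(e^\top b)=E\frac{ne^\top G_1W_1\delta_1}{1+q}
=e^\top\bar G\,E\frac{W_1\delta_1}{1+q_*}+O(\|\phi\|_2)
=E(w\delta)+O(\varepsilon_0/\sqrt n).\qquad\square
$$
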